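\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Inconsistency of Wasserstein $k$-NN classifiers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein distance lets the $k$-nearest neighbor classifier ($k$-NN) act on data points that are themselves probability measures. We give a one-page proof of the theorem, stated by Ponnoprat, that this classifier is not universally consistent on the $p$-Wasserstein space over $(0,1)$. Sets of integers are encoded as measures, and both classes are generated by independent coin tosses, which produce finite sets in one class and infinite sets in the other. The analysis needs only the Borel--Cantelli lemmas and the inequalities of Markov and Chebyshev. A single explicit distribution with zero Bayes risk works for all $p\geq 1$, all $k=o(n)$ and all tie-breaking rules, and its asymptotic error can be made arbitrarily close to one.
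\\
2000 Math Subject Classification: 62H30
\end{abstract}

\section{Introduction}

Let $\pp((0,1))$ be the set of Borel probability measures on $(0,1)$. For $p\in[1,\infty)$, the Wasserstein space $\W_p((0,1))$ is this set with the metric
\[
    W_p(\mu,\nu)=\inf_{\pi}\Big(\int |x-y|^p\,d\pi(x,y)\Big)^{1/p},
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$.

A binary classification problem on this space is the distribution of a random pair $(\mu,Y)$ in $\pp((0,1))\times\{0,1\}$. Its \emph{Bayes risk} $R^*$ is the infimum of $\pr(g(\mu)\neq Y)$ over Borel classifiers $g$. Given a sample $D_n$ of $n$ independent copies of $(\mu,Y)$ and an integer $1\leq k_n\leq n$, the \emph{$k_n$-NN classifier} $g_n$ labels a query by a majority vote among the $k_n$ sample points closest to it. Its error on a query independent of the sample is
\[
    R_n=\pr(g_n(\mu)\neq Y\mid D_n).
\]

\begin{Def}[Universal Consistency]
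The $k_n$-NN classifier is \emph{universally consistent} if, for every distribution of $(\mu,Y)$,
\begin{itemize}
    \item $\E[R_n]\to R^*$ whenever $k_n\to\infty$ and $k_n/n\to0$ (weak consistency), and
    \item $R_n\to R^*$ almost surely whenever, moreover, $k_n/\log n\to\infty$ (strong consistency).
\end{itemize}
\end{Def}

In $\R^d$, weak consistency holds for every distribution by Stone's theorem~\cite{Stone}. The main theorem of Ponnoprat~\cite[Theorem 1]{Ponnoprat} asserts that universal consistency fails on $\W_p((0,1))$ for every $p\geq1$. The purpose of this note is to prove that assertion directly and by elementary means.

\subsection{Prior work}

Ponnoprat~\cite[Section 4]{Ponnoprat} starts from a measure $\mu_0$ whose quantile function is a staircase, and obtains $\mu_m$ by raising the $m$-th step. We borrow this staircase. However, the distribution placed on it in~\cite{Ponnoprat} is not a counterexample. It gives each $\mu_m$, $m\geq0$, probability $2^{-m-1}$ and a deterministic label, and the argument that the copies of $\mu_0$ decide the vote at $\mu_m$ overlooks the copies of $\mu_m$ itself. For fixed $m$ and $k_n=o(n)$, the law of large numbers provides at least $k_n$ such copies with probability tending to one, and then $\mu_m$ is classified correctly. Summing over $m$ by dominated convergence gives $\E[R_n]\to0=R^*$. The same reasoning excludes every purely atomic distribution with deterministic labels.

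The way around this obstacle is due to Preiss~\cite{Preiss}; see~\cite[Example 1]{KSW} for an exposition. He takes a tree with rapidly growing degrees and geometrically decreasing edge lengths, and puts atoms on the finite paths and a diffuse measure on the infinite paths. In a small ball around an infinite path, the atoms dominate. C\'erou and Guyader~\cite{CG} showed that such a failure of the density theorem makes $k_n$-NN inconsistent for every $k_n=o(n)$, which settles the case of Hilbert space; see also~\cite[Section 3]{CKP}. The idea that an infinite object is outvoted by its finite truncations comes from these works.

Pestov~\cite[Theorem 1.2]{Pestov} extended the construction of Preiss to every complete separable metric space that is not $\sigma$-finite dimensional in the sense of Nagata. For each given sequence $(k_n)$, he obtains a distribution for which the error does not converge to the Bayes risk. Ponnoprat's assertion can be deduced from this much more general theorem, after checking its hypothesis on a compact subset of $\W_p((0,1))$ by a Baire category argument.

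Our simplification is to replace the tree by two product measures on the subsets of $\N$, and to truncate the query at the single index $n/k_n$. No dimension theory, recursive construction or estimate of the measure of a ball is then needed. The only comparison of distances in the proof comes from an inclusion of sets.

\subsection{The main result}

\begin{Th}\label{th:main}
Let $0<\epsilon<1/5$. There is a distribution on $\pp((0,1))\times\{0,1\}$ with $R^*=0$ such that, for every $p\in[1,\infty)$, every sequence with $k_n/n\to0$, and every rule for breaking distance ties and voting ties, the $k_n$-NN classifier under $W_p$ satisfies
\[
    \liminf_{n\to\infty}\E[R_n]\geq 1-5\epsilon.
\]
In particular, universal consistency fails on $\W_p((0,1))$ for every $p\geq1$.
\end{Th}

Since $0\leq R_n\leq1$, the theorem rules out strong as well as weak consistency. Taking $\epsilon=1/10$ gives the lower bound $1/2$ that was claimed in~\cite{Ponnoprat} for $k_n=\sqrt n$.

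After fixing notation (Section~\ref{sec:notations}), we encode sets of integers as measures (Section~\ref{sec:prelim}) and prove the theorem (Section~\ref{sec:proof}).

\section{Notations}\label{sec:notations}

We write $\N=\{1,2,\ldots\}$, $\mathbf 1_A$ for the indicator of $A$, $A\sd B$ for the symmetric difference of $A$ and $B$, and $\delta_x$ for the unit mass at $x$. The subsets of $\N$ carry the product topology of $\{0,1\}^{\N}$. Logarithms are natural.

\section{Preliminary results}\label{sec:prelim}

The quantile function $f_\mu$ of a probability measure $\mu$ on $\R$ is the unique non-decreasing, left-continuous function on $(0,1)$ that pushes Lebesgue measure forward to $\mu$. We use one standard fact from optimal transport~\cite[Chapter 2]{Santambrogio}: if $p\geq1$ and $\mu,\nu$ have finite $p$-th moments, then
\begin{equation}\label{eq:quantile}
    W_p^p(\mu,\nu)=\int_0^1|f_\mu(u)-f_\nu(u)|^p\,du.
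\end{equation}

Fix any sequence $0<a_1<a_2<\cdots<1/2$. For $A\subseteq\N$, define
\[
    \mu_A=\sum_{i=1}^\infty 2^{-i}\,\delta_{a_{i+\mathbf 1_A(i)}}\in\pp((0,1)).
\]
The measures used in~\cite{Ponnoprat} are those for which $A$ has at most one element.

\begin{Lemma}\label{lem:cube}
For every $p\geq1$, the map $A\mapsto\mu_A$ into $\W_p((0,1))$ is continuous and injective, and
\[
    A\sd F\subsetneq A\sd B\quad\Longrightarrow\quad W_p(\mu_A,\mu_F)<W_p(\mu_A,\mu_B).
\]
\end{Lemma}

\begin{proof}
Since $i+\mathbf 1_A(i)$ is non-decreasing in $i$, the quantile function of $\mu_A$ equals $a_{i+\mathbf 1_A(i)}$ on the interval $(1-2^{1-i},1-2^{-i}]$. By~\eqref{eq:quantile},
\[
    W_p^p(\mu_A,\mu_B)=\sum_{i\in A\sd B}2^{-i}(a_{i+1}-a_i)^p.
\]
All three claims follow, because the weights $2^{-i}(a_{i+1}-a_i)^p$ are positive and summable.
\end{proof}

\section{Failure of universal consistency on $\W_p((0,1))$}\label{sec:proof}

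\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\pr(Y=0)=\epsilon$ and $\pr(Y=1)=1-\epsilon$. Given $Y$, form a random set $A\subseteq\{2,3,\ldots\}$ by including each $i\geq2$ independently, with probability
\[
    \frac1{i^2}\quad\text{if }Y=0,
    \qquad\qquad
    q_i=\frac{\epsilon}{i\log i}\quad\text{if }Y=1.
\]
Our distribution is the law of $(\mu_A,Y)$. As $\sum i^{-2}<\infty$ and $\sum q_i=\infty$, the Borel--Cantelli lemmas show that, almost surely, $A$ is finite if $Y=0$ and infinite if $Y=1$. By injectivity, the classifier that outputs $0$ exactly on the countable set $\{\mu_F: F\text{ finite}\}$ is almost surely correct. Hence $R^*=0$.

Write $k=k_n$ and $t=n/k$. Then $t\to\infty$, so we may assume that $\sqrt t\geq4/\epsilon$. Let $(\mu_{B_j},Y_j)_{j\leq n}$ be the sample and $(\mu_A,Y)$ the query. Until the last paragraph of the proof, we condition on $Y=1$. Split $A$ into its head $F=A\cap[1,t]$ and its tail $T=A\setminus F$, and let
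\[
    N=\#\{j: Y_j=0,\ B_j=F\},
    \qquad
    M=\#\{j: Y_j=1,\ B_j\cap T\neq\emptyset\}.
\]

\medskip
\noindent\emph{The query is misclassified if $N\geq k$ and $M<k/2$.}
Suppose that $Y_j=1$ and $B_j\cap T=\emptyset$. Then $A\sd B_j$ contains $T$. It also contains $B_j\setminus A=B_j\setminus F$, which is nonempty because $B_j$ is infinite. So $A\sd B_j\supsetneq T=A\sd F$, and by Lemma~\ref{lem:cube}, $\mu_{B_j}$ is strictly farther from the query than each of the $N\geq k$ copies of $\mu_F$. Therefore at most $M<k/2$ of the $k$ nearest neighbors have label $1$, and the vote returns $0$ however ties are broken.

\medskip
\noindent\emph{The tail is rarely met.}
Two independent sets with label $1$ both contain $i$ with probability $q_i^2$. Since $\sum_{i>t}i^{-2}\leq2/t$,
\[
    \E[M]\leq n\sum_{i>t}q_i^2\leq\frac{n}{\log^2t}\sum_{i>t}\frac1{i^2}\leq\frac{2k}{\log^2t}.
\]
Markov's inequality gives $\pr(M\geq k/2)\leq4/\log^2t$.

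\medskip
\noindent\emph{The head is often repeated.}
We have
\[
    \E\Big[\sum_{i\in F}\log i\Big]=\sum_{2\leq i\leq t}\frac{\epsilon}{i}\leq\epsilon\log t,
\]
so by Markov's inequality, $\prod_{i\in F}i\leq t^{1/4}$ with probability at least $1-4\epsilon$. Given any $A$ with this property, $N$ is binomial with mean
\[
    \lambda=n\epsilon\prod_{i\in F}\frac1{i^2}\prod_{i\geq2,\ i\notin F}\Big(1-\frac1{i^2}\Big)
    \geq\frac{n\epsilon}{2\sqrt t}=\frac{\epsilon k\sqrt t}{2}\geq2k,
\]
where we used the telescoping product $\prod_{i\geq2}(1-i^{-2})=1/2$. Its variance is at most $\lambda$, so Chebyshev's inequality gives $\pr(N<k\mid A)\leq4/\lambda\leq8/(\epsilon\sqrt t)$. Thus $\pr(N<k)\leq4\epsilon+8/(\epsilon\sqrt t)$.

\medskip
Finally, the event $Y=1$ has probability $1-\epsilon$. Combining the three steps,
\[
    \E[R_n]\geq(1-\epsilon)\Big(1-4\epsilon-\frac{8}{\epsilon\sqrt t}-\frac4{\log^2t}\Big),
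\]
and the right-hand side tends to $(1-\epsilon)(1-4\epsilon)\geq1-5\epsilon$.
\end{proof}

\section{Conclusion and open problems}

Two sequences of independent coin tosses suffice to defeat the $k_n$-NN classifier on $\W_p((0,1))$. The geometry enters only through Lemma~\ref{lem:cube}, so the proof applies unchanged wherever that lemma holds. Placing the points $a_i$ along a segment covers $\W_p(X)$ for every $X\subseteq\R^d$ that contains one. Taking $a_i=i$ covers the measures on $\N$ with finite $p$-th moment. Replacing $\mu_A$ by the vector $(2^{-i}\mathbf 1_A(i))_{i\in\N}$ recovers the known inconsistency in $\ell^2$~\cite{CG,CKP}.

The argument leaves two questions unanswered:
\begin{itemize}
    \item Our distribution depends on $\epsilon$. Is there a single distribution on $\W_p((0,1))\times\{0,1\}$ with $R^*=0$ and $\E[R_n]\to1$?
    \item Our sequence $(k_n)$ is arbitrary but deterministic. Does the same example remain inconsistent when the number of neighbors is chosen from the sample and the query?
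\end{itemize}

\end{document}
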